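\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ln}{\mathsf{L}}
\newcommand{\data}{\mathcal{D}_N}
\newcommand{\risk}{\mathcal{R}_N}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Logistic Gaussian Process Density Regression when the Density Can Vanish:\\
Rates, a Barrier at Smoothness Three, and a Log-Concave Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contraction rates for logistic Gaussian processes are usually proved for densities bounded
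away from zero, although the model is applied to conditional densities that are nearly zero
over much of their range. We remove the lower bound. We consider $\beta$-H\"older
conditional densities on a $d$-dimensional torus, uniform covariates, and a separable kernel
whose amplitude and length scales are learned under a complexity-penalising hyperprior.
Rates are in squared Hellinger distance, up to logarithmic factors, and the minimax rate is
$N^{-\beta/(\beta+d)}$. With squared exponential kernels the worst-case posterior rate is
exactly $N^{-b/(b+d)}$, where $b=\min(\beta,3)$. With an untruncated Mat\'ern kernel it is
polynomially slower than minimax for every $\beta$, and we find its exponent for
$\beta\le3$. A single analytic density with a quadratic zero causes the barrier at three.
The barrier persists when the prior is enlarged by stationary kernels with coordinatewise
monotone spectra and polynomially bounded variance. Replacing the exponential link by a
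rectifier keeps the latent posterior log-concave given the hyperparameters and, with squared
exponential kernels, attains the minimax rate for every $\beta$.
\end{abstract}

\section{INTRODUCTION}

An informative conditional density rules out most values of the response. The redshift
distribution of a galaxy, given its colours, typically has one or two narrow peaks and almost
no mass elsewhere. The empty regions move with the covariates, so one common transformation
of the response does not remove them.

The logistic Gaussian process (LGP) models such densities by exponentiating and normalising a
Gaussian field \citep{leonard1978,lenk1988,tokdar2010}. \citet{paulin2026} fit it to millions
of observations by exploiting the strong log-concavity of its latent posterior. Their bimodal
test density already falls by about fifty nats between its modes. The statistical theory of
the LGP addresses a different regime. Consistency was established by \citet{tokdar2007}, and
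rates by \citet{vdv2008,vdv2009} and \citet{tokdar2011}; see \citet{kim2026} for a
finite-rank version. In particular, a squared exponential kernel with a learned length scale
is nearly minimax at every level of smoothness. The rate theorems known to us require a
bounded log-density, however, and give no control as the density approaches zero.

Low-density regions are known to change estimation rates
\citep{birge1986,patschkowski2016}, and nonlinear functions of a smooth non-negative function
can be rough at its zeros \citep{ray2017}. Gaussian priors are also known to be suboptimal
for spatially inhomogeneous or compositional signals in white noise
\citep{agapiou2024,giordano2022}. These results do not say whether the LGP is optimal on an
ordinary H\"older ball of densities.

We answer this question for the periodic version of the three-hyperparameter model of
\citet{paulin2026}, with uniform covariates and the hyperprior of Section~\ref{sec:model}.
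All rates below hold up to logarithmic factors. Our contributions are:
\begin{itemize}
\setlength\itemsep{0pt}
\item an adaptive upper bound with no positivity assumption, by which squared exponential
kernels are minimax for all $\beta\le3$ (Section~\ref{sec:upper});
\item lower bounds showing that these are the only minimax cases: untruncated Mat\'ern
kernels lose a power of $N$ for every $\beta$, and squared exponential kernels gain nothing
from smoothness beyond three (Section~\ref{sec:lower});
\item a dimension-free barrier $N^{-3/4}$ for priors with arbitrary covariate dependence and
response warps of bounded distortion, provided that their response spectra are monotone, their
variance is polynomially bounded, and they include the basic one-dimensional prior
(Section~\ref{sec:deep});
\item a change of link that preserves log-concavity and, with squared exponential kernels, is
minimax for every $\beta$ (Section~\ref{sec:link}).
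\end{itemize}
Table~\ref{tab:rates} collects the exponents. Where they are exact, they also govern the
worst-case test log-loss of the posterior predictive, averaged over sample sizes.

We pass from prior masses to posterior rates by the methods of \citet{vdv2008,vdv2009} for
upper bounds and of \citet{bsw1999}, \citet{castillo2008} and \citet{ckp2014} for lower
bounds. The new ingredients are Lemma~\ref{lem:approx} and Proposition~\ref{prop:mass}, which
control those masses near a density with zeros.

\begin{table}[t]
\caption{The exponent $e$ of the worst-case squared Hellinger rate $N^{-e}$ over
$\beta$-H\"older conditional densities that may vanish. The index $\tau\in(0,1)$ of a Mat\'ern
kernel is defined in \eqref{eq:tau}.}\label{tab:rates}
\begin{center}
\begin{tabular}{lcc}
\toprule
& $\beta\le3$ & $\beta>3$\\
\midrule
minimax & $\beta/(\beta+d)$ & $\beta/(\beta+d)$\\
LGP, squared exponential & $\beta/(\beta+d)$ & $3/(3+d)$\\
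LGP, Mat\'ern & $\beta/(\beta+d+\tau\beta)$ &
between $3/(3+d+3\tau)$ and $\beta/(\beta+d+\tau\beta)$\\
rectified link, squared exponential & $\beta/(\beta+d)$ & $\beta/(\beta+d)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{THE LOGISTIC GAUSSIAN PROCESS MODEL}
\label{sec:model}

\paragraph{Data and loss.}
Let $\T=\R/\Z$, $D\ge0$ and $d=D+1$. The data $\data$ are $N$ independent points
$z_n=(x_n,y_n)\in\T^d$, with $x_n$ uniform on $\T^D$ and $y_n$ drawn from $f(y\mid x_n)$. Thus
$f$ is also the joint density. We write
\[
H^2(f,p)=\int(\sqrt f-\sqrt p)^2,\qquad \KL(f,p)=\int f\log\frac fp,\qquad
\chi^2(f,p)=\int\frac{(f-p)^2}{p},
\]
so that $H^2\le\KL\le\chi^2$. The class $\F_\beta$ consists of all conditional densities with
$\norm f_{C^\beta(\T^d)}\le R$. For integer $\beta$ this means that the derivatives of order
$\beta-1$ are Lipschitz. The radius $R$ is fixed and sufficiently large in terms of $\beta$
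and $d$. No positive lower bound on $f$ is imposed.

Throughout, $\Ln=\log N$ and $N$ is sufficiently large. Constants $c,C>0$ may change from line
to line. They depend on fixed parameters such as $d$, $\beta$, $R$ and the kernel smoothness,
but not on $N$ or $f$.

\paragraph{The prior.}
Let $g$ be a centred stationary Gaussian field with covariance
$\sum_{k\in\Z^d}\lambda_ke^{2\pi ik\cdot(z-z')}$, and denote its law by $\Pi_\lambda$. The LGP
density is
\begin{equation}
p_g(y\mid x)=\frac{e^{g(x,y)}}{\int_\T e^{g(x,u)}\,du}.
\label{eq:lgp}
\end{equation}
The separable model has hyperparameters $\vartheta=(A,\ell_x,\ell_y)$, law $\Pi_\vartheta$ and
spectrum
\begin{equation}
\lambda_k=A\,S_x(\ell_xk_x)\,S_y(\ell_yk_y),\qquad k=(k_x,k_y).
\label{eq:spectrum}
\end{equation}
Each factor is either Mat\'ern, $S_x(\omega)=(1+|\omega|^2)^{-\nu_x-D/2}$ and
$S_y(\omega)=(1+\omega^2)^{-\nu_y-1/2}$ with $\nu_x,\nu_y>0$, or squared exponential,
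$e^{-|\omega|^2}$, for which we set $\nu=\infty$. If $D=0$ the covariate factor is absent. The
kernel enters the rates through
\begin{equation}
\tau=\max\Bigl\{\frac{D}{2\nu_x+D},\ \frac1{2\nu_y+1}\Bigr\}\in[0,1),
\label{eq:tau}
\end{equation}
which is zero exactly when every factor is squared exponential.

\paragraph{Learning the hyperparameters.}
Let $\Theta$ be the grid on which $A\in[N^{-2},N^2]$ and $\ell_x,\ell_y\in[N^{-1},1]$ are
powers of two, so $|\Theta|\le C\Ln^3$. The hierarchical prior is
\begin{equation}
\Pi=\sum_{\vartheta\in\Theta}w_\vartheta\Pi_\vartheta,\qquad
w_\vartheta\propto e^{-m_\vartheta},\qquad
m_\vartheta=\ell_x^{-D}\ell_y^{-1}\max(1,NA)^\tau .
\label{eq:prior}
\end{equation}
It does not depend on $\beta$. Up to logarithms, $m_\vartheta$ bounds the number of modes with
variance above $1/N$. For $\tau=0$ this is a discrete version of the hyperprior of
\citet{vdv2009}. Every statement below about the posterior $\Pi(\cdot\mid\data)$ also holds for
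the empirical-Bayes posterior $\Pi_{\hat\vartheta}(\cdot\mid\data)$, where $\hat\vartheta$
maximises $w_\vartheta$ times the marginal likelihood (Appendix~\ref{app:upper}).

\paragraph{Predictive.}
Let $\bar p_n$ be the posterior mean density under $\Pi$ after $n$ observations. Its excess
test log-loss, averaged over sample sizes, is
\[
\risk(f)=\frac1N\sum_{n=0}^{N-1}\E_f\KL(f,\bar p_n).
\]

\paragraph{The benchmark.}
We express rates through $\delta_N(\kappa)=N^{-1/(1+\kappa)}$, the solution of
$N\delta=\delta^{-\kappa}$. The following bound is of a classical type \citep{birge1986}; we
include the short proof in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:minimax}
Every estimator $\hat f$ satisfies
$\sup_{f\in\F_\beta}\E_fH^2(f,\hat f)\ge c\,\delta_N(d/\beta)=cN^{-\beta/(\beta+d)}$.
\end{proposition}

Theorem~\ref{thm:link} attains this rate up to logarithms. It is slower than the rate
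$N^{-2\beta/(2\beta+d)}$ for densities bounded below.

\section{RATES WITHOUT A LOWER BOUND ON THE DENSITY}

\subsection{The upper bound}
\label{sec:upper}

The function $\log f$ can equal $-\infty$ on a complicated set, so we approximate a smoothed
density instead. Put $P_hf(z)=\E f(z+hU)$, with $U$ standard Gaussian in $\R^d$. The degree of
a trigonometric polynomial means its largest degree in any coordinate.

\begin{lemma}\label{lem:approx}
Let $f\in\F_\beta$, $b=\min(\beta,3)$, $1/N\le h\le1/2$ and $q=P_hf+h^b$. Then
\[
\int\frac{(f-q)^2}{q}\le Ch^b\,\Ln .
\]
Moreover, some trigonometric polynomial $g_*$ of degree at most $\Ln^2/h$ satisfies
$\norm{g_*}_\infty\le C\Ln$ and $\norm{g_*-\log q}_\infty\le1/N$.
\end{lemma}

Near a quadratic zero, smoothing adds density of order $h^2$ to a layer of width $h$. This is
the origin of the exponent three. The lemma shows that no arrangement of zeros of a
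$\beta$-H\"older function is worse than $h^{\min(\beta,3)}$, apart from a logarithm.

\begin{theorem}\label{thm:upper}
Let $\beta>0$, $b=\min(\beta,3)$ and $\delta=\delta_N(d/b+\tau)$. For the LGP
\eqref{eq:lgp} with prior \eqref{eq:prior},
\[
\sup_{f\in\F_\beta}\E_f\Pi\bigl(H^2(f,p_g)>\delta\Ln^C\mid\data\bigr)\to0,\qquad
\sup_{f\in\F_\beta}\risk(f)\le\delta\Ln^C .
\]
\end{theorem}

\subsection{What a zero costs}
\label{sec:lower}

To resolve a zero, the field must vary by order one over a short distance. Where the density is
large, it must be accurate to within the Hellinger error. A stationary prior that permits the
first makes the second unlikely. We quantify this conflict for a wide class of spectra.

\paragraph{Admissible spectra.}
Fix $C_0\ge d+3$. We call $\lambda$ \emph{admissible} if $\Pi_\lambda$ has continuous paths,
$\sum_k\lambda_k\le N^{C_0}$, and $\lambda_k$ depends only on $|k_1|,\dots,|k_d|$ and is
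non-increasing in each. This includes separable kernels of the above types with one length
scale per coordinate, and their truncations to a box of modes. We say that $\lambda$ has
\emph{index} $\tau$ if
\begin{equation}
\#\bigl\{k:\ k_d\ne0,\ \lambda_k\ge s\lambda_{(K,\dots,K)}\bigr\}\ge K^ds^{-\tau}
\qquad\text{for all integers }K\ge1\text{ and all }0<s\le1 .
\label{eq:index}
\end{equation}
By monotonicity every admissible spectrum has index $0$. The spectra \eqref{eq:spectrum} with
$\vartheta\in\Theta$ are admissible and have the index \eqref{eq:tau}. Indeed, a factor
$S(\omega)=(1+|\omega|^2)^{-\alpha}$ satisfies $S(t\omega)\ge t^{-2\alpha}S(\omega)$ for
$t\ge1$, so we may stretch the box $[-K,K]^d$ by $s^{-1/(2\alpha)}$ in that factor's
coordinates.

\paragraph{Densities with quadratic zeros.}
Fix $c_0\in(0,1)$. A density $F$ on $\T$ is of \emph{type} $(a,\rho)$ if $F\ge c_0$ on an arc of
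length $c_0$, and $F$ has at least $c_0/\rho$ zeros $t_0$, mutually at distance at least $\rho$,
such that
\begin{equation}
F(t_0+u)\ge c_0a(u/\rho)^2,\qquad 1\le u\,(\log F)'(t_0+u)\le3
\qquad(0<|u|\le c_0\rho).
\label{eq:type}
\end{equation}
Here $\log F$ is locally Lipschitz on these punctured intervals, and the derivative bound is
required almost everywhere. The example to keep in mind is $a\{1-\cos(2\pi t/\rho)\}$ on part of
the circle.

\begin{proposition}\label{prop:mass}
Let $F$ be of type $(a,\rho)$ with $1/N\le a\le1$ and $\rho\le1$, and let
$f(y\mid x)=F(x_1+\dots+x_D+y)$. Let $0<v\le\Ln^{-2}$ and $h=v\rho\ge1/N$. For every admissible
spectrum of index $\tau\in[0,1)$,
\[
\Pi_\lambda\bigl(H^2(f,p_g)\le av^3\Ln^{-d-3}\bigr)\le\exp\bigl\{-c\,h^{-d}(av^2)^{-\tau}\bigr\}.
\]
The constant $c$ and the required size of $N$ depend only on $d$, $c_0$ and $C_0$.
\end{proposition}

A Hellinger ball allows $g$ to be arbitrarily negative on a small set, so the usual Gaussian
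bounds for norm balls do not apply. The proof in Appendix~\ref{app:mass} uses two consequences of
Hellinger closeness that tolerate such sets. Many increments of $g$ must be accurate, and a
high-order finite difference of $g$ must have large $L^2$ norm. Every admissible spectrum makes
one of these events unlikely.

Closely spaced zeros in a region of low density give the first lower bound.

\begin{theorem}\label{thm:matern}
Let $\beta>0$ and $\delta=\delta_N(d/\beta+\tau)$. For the LGP with prior \eqref{eq:prior}, there
are $f_N\in\F_\beta$ such that
\[
\E_{f_N}\Pi\bigl(H^2(f_N,p_g)\le\delta\Ln^{-C}\mid\data\bigr)\to0 .
\]
If $\beta\le3$, then also $\sup_{f\in\F_\beta}\risk(f)\ge\delta\Ln^{-C}$.
\end{theorem}

The second needs only one density, which belongs to every $\F_\beta$:
\begin{equation}
f_*(y\mid x)=1-\cos2\pi(x_1+\dots+x_D+y).
\label{eq:fstar}
\end{equation}

\begin{theorem}\label{thm:barrier}
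Let $\Pi$ be the prior \eqref{eq:prior} with $\tau=0$, and let $\delta=N^{-3/(3+d)}$. Let $\Pi'$
be any mixture of priors $\Pi_\lambda$ with admissible spectra such that
$\Pi'\ge e^{-N\delta}\Pi$. Then
\[
\E_{f_*}\Pi'\bigl(H^2(f_*,p_g)\le\delta\Ln^{-C}\mid\data\bigr)\to0 .
\]
The same holds for the posterior of the kernel that maximises the marginal likelihood in any
deterministic family of at most $e^{N\delta}$ admissible spectra containing those of $\Theta$.
For $\Pi$ itself, $\risk(f_*)\ge\delta\Ln^{-C}$.
\end{theorem}

Theorems~\ref{thm:upper}--\ref{thm:barrier} and Proposition~\ref{prop:minimax} give the
classification.

\begin{corollary}
The posterior of the LGP with prior \eqref{eq:prior} contracts over $\F_\beta$ at the minimax
rate, up to logarithmic factors, if and only if every kernel factor is squared exponential and
$\beta\le3$.
\end{corollary}

\paragraph{The effect of touching zero.}
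Multiply the cosine in \eqref{eq:fstar} by any fixed number in $(0,1)$. The log-density is then
analytic, and the squared exponential LGP contracts at the nearly parametric rate $\Ln^C/N$
(Appendix~\ref{app:upper}), as in \citet{vdv2009}. At $f_*$ the same prior has rate
$N^{-3/(3+d)}$, which is $N^{-3/14}$ for ten covariates. When $D\ge1$ the response is marginally
uniform under $f_*$, so transforming it by its marginal distribution function changes nothing.

\section{DEEP, NON-STATIONARY KERNELS}
\label{sec:deep}

\citet{paulin2026} also use a learned covariate kernel, an amplitude and a response length scale
that depend on $x$, and a warp of the response for each $x$. Such a model can discover
low-dimensional structure, so Theorem~\ref{thm:barrier} does not apply to it. A barrier remains,
because the field is still stationary along the warped response.

Fix $B>0$. Call a Gaussian field $g$ with a deterministic family of warps $(W_x)$ a
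\emph{warped model} if, for each $x$:
\begin{itemize}
\setlength\itemsep{0pt}
\item $g(x,\cdot)$ is centred and stationary on $\T$ with an admissible spectrum, which may depend
on $x$;
\item $W_x$ is an increasing diffeomorphism of $\T$ and $\log W_x'$ is $B$-Lipschitz.
\end{itemize}
Its density is $p(y\mid x)=p_g(W_x(y)\mid x)W_x'(y)$. Apart from joint measurability, the
dependence on $x$ is arbitrary. Let $\Pi^{(0)}$ be the prior \eqref{eq:prior} for $D=0$ and
$\tau=0$, regarded as a prior on densities that do not depend on $x$.

\begin{theorem}\label{thm:deep}
Let $\Pi'$ be any mixture of warped models with $\Pi'\ge\exp(-N^{1/4})\,\Pi^{(0)}$, and let
$f_0(y\mid x)=1-\cos2\pi y$. Then
\[
\E_{f_0}\Pi'\bigl(H^2(f_0,p)\le N^{-3/4}\Ln^{-C}\mid\data\bigr)\to0 .
\]
In particular, no such prior is minimax over $\F_\beta$ when $\beta>3d$.
\end{theorem}

\section{A RECTIFIED LINK}
\label{sec:link}

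The LGP can be written as $p_g=\exp(g-c_g)$, where the shift $c_g(x)$ normalises the density. We
keep normalisation by a shift and change the link:
\begin{equation}
p_g(y\mid x)=\varphi\bigl(g(x,y)-c_g(x)\bigr),\qquad
\int_\T\varphi\bigl(g(x,y)-c_g(x)\bigr)\,dy=1 .
\label{eq:link}
\end{equation}
Let $\varphi\ge0$ be non-decreasing, convex and log-concave, with
$|\varphi(t)-\max(t,0)|\le1/N$ for all $t$. Examples are the rectifier $\max(t,0)$ and the
softplus $N^{-1}\log(1+e^{Nt})$. Densities of this form are the deformed exponential families of
\citet{naudts2004}, and the rectifier gives the continuous sparsemax of \citet{martins2022}. The
use of a link that is both convex and log-concave to obtain a concave log-likelihood follows
\citet{paninski2004}, who treated point processes.

\begin{proposition}\label{prop:concave}
For continuous $g$ the shift $c_g$ exists and is unique, and $g\mapsto\log p_g(y\mid x)$ is
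concave. Hence, if $g$ is linear in a latent vector $\xi$ with standard Gaussian prior, the
posterior of $\xi$ is $1$-strongly log-concave for every data set of positive marginal likelihood.
\end{proposition}

\begin{theorem}\label{thm:link}
Use the link \eqref{eq:link} and the prior \eqref{eq:prior} with $\tau=0$. For every $\beta>0$,
with $\delta=N^{-\beta/(\beta+d)}$,
\[
\sup_{f\in\F_\beta}\E_f\Pi\bigl(H^2(f,p_g)>\delta\Ln^C\mid\data\bigr)\to0,\qquad
\sup_{f\in\F_\beta}\risk(f)\le\delta\Ln^C .
\]
At $f=f_*$ both conclusions hold with $\delta=1/N$.
\end{theorem}

The prior on $g$ is the one that has rate $N^{-3/(3+d)}$ at $f_*$ under the exponential link. The
loss therefore comes from combining that link with a stationary kernel, and log-concavity need
not be given up to avoid it.

\section{DISCUSSION}

Once densities may vanish, both the kernel and the link affect the exponent of the rate. In our
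setting the squared exponential LGP remains optimal up to three derivatives. Mat\'ern kernels
lose a further power of $N$: the variance needed to resolve a sparse region leaves too many free
modes in the dense regions. The rectified link with a squared exponential kernel is optimal at
every smoothness.

The results have several restrictions. They concern a periodic domain and uniform covariates, and
the upper bounds use the hyperprior \eqref{eq:prior}. For Mat\'ern kernels with $\beta>3$ we prove
suboptimality but do not determine the exponent. The Mat\'ern penalty $\tau$ refers to the full
spectrum, whereas Theorems~\ref{thm:barrier} and~\ref{thm:deep} also allow truncated spectra.
Theorem~\ref{thm:deep} does not cover transforms of unbounded distortion. The predictive bounds
are averages over sample sizes. Finally, the rectified link preserves strong log-concavity but not
the Hessian bound of the LGP, so the sampling guarantee of \citet{paulin2026} does not transfer as
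it stands. We have not evaluated that link empirically.

\begin{thebibliography}{99}
\small
\setlength\itemsep{0pt}
\bibitem[Agapiou and Wang(2024)]{agapiou2024}
S.~Agapiou and S.~Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems.
\emph{Bernoulli}, 30, 2024.
\bibitem[Barron(1999)]{barron1999}
A.~R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors
in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}, 1999.
\bibitem[Barron et~al.(1999)]{bsw1999}
A.~Barron, M.~J. Schervish and L.~Wasserman. The consistency of posterior distributions in
nonparametric problems. \emph{Annals of Statistics}, 27, 1999.
\bibitem[Birg\'e(1986)]{birge1986}
L.~Birg\'e. On estimating a density using Hellinger distance and some other strange facts.
\emph{Probability Theory and Related Fields}, 71, 1986.
\bibitem[Castillo(2008)]{castillo2008}
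I.~Castillo. Lower bounds for posterior rates with Gaussian process priors.
\emph{Electronic Journal of Statistics}, 2, 2008.
\bibitem[Castillo et~al.(2014)]{ckp2014}
I.~Castillo, G.~Kerkyacharian and D.~Picard. Thomas Bayes' walk on manifolds.
\emph{Probability Theory and Related Fields}, 158, 2014.
\bibitem[Ghosal and van~der Vaart(2017)]{ghosal2017}
S.~Ghosal and A.~van~der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}.
Cambridge University Press, 2017.
\bibitem[Giordano et~al.(2022)]{giordano2022}
M.~Giordano, K.~Ray and J.~Schmidt-Hieber. On the inability of Gaussian process regression to
optimally learn compositional functions. In \emph{NeurIPS}, 2022.
\bibitem[Kim et~al.(2026)]{kim2026}
J.~Kim, I.~Ghosh, D.~Pati and D.~Bandyopadhyay. Finite-rank logistic Gaussian processes with exact
likelihood for conditional density estimation. arXiv:2610.09452, 2026.
\bibitem[Lenk(1988)]{lenk1988}
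P.~J. Lenk. The logistic normal distribution for Bayesian, nonparametric, predictive densities.
\emph{Journal of the American Statistical Association}, 83, 1988.
\bibitem[Leonard(1978)]{leonard1978}
T.~Leonard. Density estimation, stochastic processes and prior information.
\emph{Journal of the Royal Statistical Society B}, 40, 1978.
\bibitem[Martins et~al.(2022)]{martins2022}
A.~F.~T. Martins, M.~Treviso, A.~Farinhas, P.~M.~Q. Aguiar, M.~A.~T. Figueiredo, M.~Blondel and
V.~Niculae. Sparse continuous distributions and Fenchel--Young losses.
\emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem[Naudts(2004)]{naudts2004}
J.~Naudts. Estimators, escort probabilities, and $\phi$-exponential families in statistical
physics. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 5, 2004.
\bibitem[Paninski(2004)]{paninski2004}
L.~Paninski. Maximum likelihood estimation of cascade point-process neural encoding models.
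\emph{Network: Computation in Neural Systems}, 15, 2004.
\bibitem[Patschkowski and Rohde(2016)]{patschkowski2016}
T.~Patschkowski and A.~Rohde. Adaptation to lowest density regions with application to support
recovery. \emph{Annals of Statistics}, 44, 2016.
\bibitem[Paulin et~al.(2026)]{paulin2026}
D.~Paulin, \'A.~Jung and A.~A. Bencz\'ur. Scalable logistic Gaussian process density regression
with kinetic Langevin sampling. arXiv:2610.09591, 2026.
\bibitem[Ray and Schmidt-Hieber(2017)]{ray2017}
K.~Ray and J.~Schmidt-Hieber. A regularity class for the roots of nonnegative functions.
\emph{Annali di Matematica Pura ed Applicata}, 196, 2017.
\bibitem[Tokdar(2011)]{tokdar2011}
S.~T. Tokdar. Dimension adaptability of Gaussian process models with variable selection and
projection. arXiv:1112.0716, 2011.
\bibitem[Tokdar and Ghosh(2007)]{tokdar2007}
S.~T. Tokdar and J.~K. Ghosh. Posterior consistency of logistic Gaussian process priors in density
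estimation. \emph{Journal of Statistical Planning and Inference}, 137, 2007.
\bibitem[Tokdar et~al.(2010)]{tokdar2010}
S.~T. Tokdar, Y.~M. Zhu and J.~K. Ghosh. Bayesian density regression with logistic Gaussian process
and subspace projection. \emph{Bayesian Analysis}, 5, 2010.
\bibitem[van~der Vaart and van Zanten(2008)]{vdv2008}
A.~W. van~der Vaart and J.~H. van Zanten. Rates of contraction of posterior distributions based on
Gaussian process priors. \emph{Annals of Statistics}, 36, 2008.
\bibitem[van~der Vaart and van Zanten(2009)]{vdv2009}
A.~W. van~der Vaart and J.~H. van Zanten. Adaptive Bayesian estimation using a Gaussian random
field with inverse Gamma bandwidth. \emph{Annals of Statistics}, 37, 2009.
\end{thebibliography}

\appendix

\section{PROOFS OF THE UPPER BOUNDS}
\label{app:upper}

\paragraph{Standard tools.}
Let $g$ be a centred Gaussian element of $C(\T^d)$ with reproducing kernel Hilbert space
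$\mathbb H$. Let $\mathbb H_1$ and $\mathbb B_1$ be the unit balls of $\mathbb H$ and of the
supremum norm, and let $\Phi$ be the standard normal distribution function. Under $\Pi_\lambda$ we
have $\norm\psi_{\mathbb H}^2=\sum_k|\hat\psi_k|^2/\lambda_k$. We use the following facts; the
first three are in \citet[Chapter~11 and Appendices~D and~I]{ghosal2017}.
\begin{enumerate}
\setlength\itemsep{0pt}
\item[(T1)] $\Pr(\norm{g-\psi}_\infty\le\epsilon)\ge
e^{-\norm\psi_{\mathbb H}^2/2}\Pr(\norm g_\infty\le\epsilon)$.
\item[(T2)] (Borell) $\Pr(g\in r\mathbb H_1+\epsilon\mathbb B_1)\ge
\Phi\{\Phi^{-1}(\Pr(\norm g_\infty\le\epsilon))+r\}$.
\item[(T3)] (Le Cam, Birg\'e) If $H(f,p_1)=t$, some test of $f$ against
$\{p:H(p,p_1)\le t/2\}$ has both error probabilities at most $e^{-cNt^2}$.
\item[(T4)] (Jackson) A function $\psi\in C^s(\T^d)$ is within $CK^{-s}\norm\psi_{C^s}$, in
supremum norm, of a trigonometric polynomial of degree at most $K$.
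\end{enumerate}

\paragraph{Proof of Lemma~\ref{lem:approx}.}
If $b\le2$, then $|f-q|\le Ch^b$ and $q\ge h^b$, which gives the first claim. Let $2<b\le3$.
Taylor's formula gives $f(z+hu)=T_z(u)+O(h^b|u|^b)$ with $T_z$ quadratic. Therefore
$q-f=\frac12h^2\sum_i\partial_i^2f+O(h^b)$. Since $f\ge0$, we also have
$P_hf(z)\ge\E|T_z(U)|-Ch^b$. All norms on quadratic polynomials are equivalent, so
\[
q\ge c\,\bigl(f+h^2|\partial_i^2f|+h^b\bigr)\qquad\text{for each }i.
\]
By integrating along coordinate lines, it suffices to prove that
\begin{equation}
\int_\T\frac{h^4F''(t)^2}{F(t)+h^2|F''(t)|+h^b}\,dt\le Ch^b\,\Ln
\label{eq:oned}
\end{equation}
whenever $F\ge0$ and $\norm F_{C^b(\T)}\le C$.

Where $|F''|<h^{b-2}$, the integrand is at most $h^b$. Divide the rest into $O(\Ln)$ level sets
$\{\alpha\le|F''|<2\alpha\}$, with $h^{b-2}\le\alpha\le C$. For one such $\alpha$, partition the
circle into at most $C\alpha^{-1/(b-2)}$ intervals on each of which $F''$ varies by at most
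$\alpha/2$. On an interval $[t_1,t_2]$ that meets the level set, $F''$ has constant sign and
$|F''|\ge\alpha/2$.

If the sign is positive, then $F(t)\ge\alpha(t-t_0)^2/4$, where $t_0$ minimises $F$ on the
interval. If it is negative, non-negativity at the endpoints gives
$F(t)\ge\alpha(t-t_1)(t_2-t)/4$. In both cases $F(t)$ is at least $\alpha/4$ times the squared
distance from $t$ to a set of at most two points. The part of the level set in this interval thus
contributes at most
\[
C\int_\R\frac{h^4\alpha^2}{\alpha u^2+\alpha h^2}\,du\le C\alpha h^3 .
\]
The whole level set contributes at most $Ch^3\alpha^{(b-3)/(b-2)}\le Ch^b$, because $b\le3$ and
$\alpha\ge h^{b-2}$. This proves \eqref{eq:oned}.

For the second claim, $P_hf$ extends to an entire periodic function, with
\[
P_hf(z+i\eta)=\E\bigl[f(z+hU)\exp\{iU\cdot\eta/h+|\eta|^2/(2h^2)\}\bigr].
\]
Choose $C_1$ so that $\Pr(|U|>C_1\sqrt\Ln)\le N^{-4}$, and let $|\eta|\le ch/\sqrt\Ln$ with $c$
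small. On $\{|U|\le C_1\sqrt\Ln\}$ the exponential factor is within $1/4$ of one, and everywhere
its modulus is at most two. Since $q\ge N^{-3}$,
\[
|q(z+i\eta)-q(z)|\le\tfrac14P_hf(z)+CN^{-4}\le\tfrac12q(z).
\]
Hence $\log q$ is analytic in this strip and bounded there by $C\Ln$. Shifting the contour bounds
its $k$th Fourier coefficient by $C\Ln\exp(-ch|k|/\sqrt\Ln)$. Truncation at degree $\Ln^2/h$
leaves an error of at most $N^C\exp(-c\Ln^{3/2})\le1/N$. \qed

\begin{lemma}\label{lem:smallball}
For $\vartheta\in\Theta$ we have
$\Pi_\vartheta(\norm g_\infty\le\epsilon_\vartheta)\ge\exp(-m_\vartheta\Ln^C)$, with
$\epsilon_\vartheta=(m_\vartheta/N)^{1/2}\Ln^C$. If $\tau=0$ we may take
$\epsilon_\vartheta=N^{-2}$.
\end{lemma}

\begin{proof}
Let $V=\ell_x^{-D}\ell_y^{-1}$. For $0<t\le1$, the number of $k_x$ with $S_x(\ell_xk_x)\ge t$ is
at most $C\ell_x^{-D}t^{-\tau}\{1+\log(1/t)\}^{D}$. The analogous bound holds for $k_y$. Summing
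over dyadic values of the first factor gives
\[
\#\{k:\lambda_k\ge At\}\le CVt^{-\tau}\{1+\log(1/t)\}^{d+1}.
\]
Put $t_0=\min\{1,1/(NA)\}$, so that $Vt_0^{-\tau}=m_\vartheta$ and $At_0\le1/N$.

There are at most $m_\vartheta\Ln^C\le N^C$ modes with $\lambda_k\ge At_0$. Their real Fourier
coefficients are independent, with variances at most $2N^2$. Requiring each to be smaller than a
suitable negative power of $N$ makes their contribution to $g$ at most $N^{-3}$. This has
probability at least $\exp(-m_\vartheta\Ln^C)$.

Group the other modes into shells $2^{-j-1}\le\lambda_k/(At_0)<2^{-j}$, $j\ge0$. Shell $j$
contributes a trigonometric polynomial of degree at most $(2^jN)^C$, with pointwise variance at
most $CAt_0m_\vartheta2^{-j(1-\tau)}(j+\Ln)^{d+1}$. By Bernstein's inequality its supremum is at
most twice its maximum on a grid of $(2^jN)^C$ points. The expected supremum is therefore at most
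$C(j+\Ln)^{1/2}$ times the standard deviation. Since $\tau<1$, these expectations sum to at most
$(At_0m_\vartheta)^{1/2}\Ln^C$. Markov's inequality and independence give the first claim.

If $\tau=0$, use $t_0=N^{-d-8}$ instead. The number of leading modes is still at most
$m_\vartheta\Ln^C$, and now $At_0m_\vartheta\le N^{-6}$.
\end{proof}

For a set $\mathcal B$ of fields put
\[
Z(\mathcal B)=\int_{\mathcal B}\prod_{n=1}^N\frac{p_g(z_n)}{f(z_n)}\,d\Pi(g),
\]
and let $Z$ be the integral over all fields. Then $\Pi(\mathcal B\mid\data)=Z(\mathcal B)/Z$ and
$\E_fZ(\mathcal B)\le\Pi(\mathcal B)$. The chain rule gives $N\risk(f)=-\E_f\log Z$
\citep{barron1999}.

\begin{lemma}\label{lem:contract}
Use the link \eqref{eq:lgp}, or use the link \eqref{eq:link} with $\tau=0$. Suppose that
$N\eta\ge\Ln$ and
\begin{equation}
\Pi\bigl(\chi^2(f,p_g)\le\eta\bigr)\ge e^{-N\eta}.
\label{eq:priormass}
\end{equation}
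Then $\risk(f)\le2\eta$, and with probability at least $1-2e^{-N\eta}$,
\[
Z\ge e^{-3N\eta},\qquad Z\bigl(H^2(f,p_g)>\eta\Ln^C\bigr)\le e^{-5N\eta}.
\]
\end{lemma}

\begin{proof}
Restrict $Z$ to the set in \eqref{eq:priormass} and apply Jensen's inequality. Since
$\KL\le\chi^2$, we get $-\E_f\log Z\le2N\eta$. Since $\int f^2/p=1+\chi^2(f,p)$, we get
$\E_fZ^{-1}\le e^{2N\eta}$. Thus $\Pr(Z<e^{-3N\eta})\le e^{-N\eta}$.

The normalising sum in \eqref{eq:prior} is at least $e^{-1}$, so the hyperparameters with
$m_\vartheta>8N\eta$ have total weight at most $e^{-7N\eta}$. For each of the others,
Lemma~\ref{lem:smallball} gives $\Pi_\vartheta(\norm g_\infty\le\epsilon)\ge e^{-u}$, where
$u=N\eta\Ln^C\ge7N\eta$ and $\epsilon=\eta^{1/2}\Ln^C$. If $\tau=0$ we take $\epsilon=N^{-2}$.

By (T2), the set $\sqrt{8u}\,\mathbb H_1+\epsilon\mathbb B_1$ has $\Pi_\vartheta$-probability at
least $1-e^{-u}$. By (T1), every $\epsilon$-ball centred in $\sqrt{8u}\,\mathbb H_1$ has
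probability at least $e^{-5u}$. A maximal packing therefore covers the set by at most $e^{5u}$
balls of radius $3\epsilon$.

For the exponential link, $H(p_g,p_{g'})\le2\norm{g-g'}_\infty$. For the rectified link,
$H^2(p_g,p_{g'})\le2\norm{g-g'}_\infty$ by \eqref{eq:lipschitz} below. In either case, outside
prior mass $2e^{-7N\eta}$, the densities are covered by $|\Theta|e^{5u}$ Hellinger balls of radius
$\eta^{1/2}\Ln^C$.

Let $\mathcal B=\{H^2(f,p_g)>\eta\Ln^{C'}\}$ with $C'$ large. Take the maximum $\phi$ of the
tests (T3) for the balls that meet $\mathcal B$. Then $\E_f\phi\le e^{-7N\eta}$ and
$\E_f\{(1-\phi)Z(\mathcal B)\}\le3e^{-7N\eta}$. Markov's inequality finishes the proof.
\end{proof}

\paragraph{Empirical Bayes.}
The posterior weight of $\hat\vartheta$ is at least $1/|\Theta|$, so
$\Pi_{\hat\vartheta}(\mathcal B\mid\data)\le|\Theta|\,\Pi(\mathcal B\mid\data)$ for every
$\mathcal B$. Each posterior probability that we bound is at most $e^{-2N\eta}\le N^{-2}$ with
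probability tending to one. The factor $|\Theta|$ therefore does not affect any conclusion.

\begin{lemma}\label{lem:priormass}
Let $b>0$ and $\delta=\delta_N(d/b+\tau)$. Suppose that $q>0$ satisfies
$1\le\int q(x,y)\,dy\le1+\delta$ for every $x$, and $\int(f-q)^2/q\le C\delta\Ln$. Suppose also
that some trigonometric polynomial $g_*$ of degree at most $K=\delta^{-1/b}\Ln^2$ satisfies
$\norm{g_*}_\infty\le C\Ln$ and $\norm{g_*-\log q}_\infty\le\sqrt\delta$. Then
\eqref{eq:priormass} holds for the LGP with $\eta=\delta\Ln^{C'}$.
\end{lemma}

\begin{proof}
Choose $\vartheta$ with $\ell_x=\ell_y$ within a factor two of $1/K$, and $A$ within a factor two
of $1/(N\delta)$. This point is in $\Theta$, because $\delta^{-1/b}\le N^{1/(b+d)}$. We have
\[
m_\vartheta\le CK^d\delta^{-\tau}\le N\delta\Ln^C,\qquad
w_\vartheta\ge e^{-m_\vartheta}/|\Theta| .
\]
On the frequencies of $g_*$ we have $\lambda_k\ge cA$, so
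$\norm{g_*}_{\mathbb H}^2\le CN\delta\Ln^2$. By (T1) and Lemma~\ref{lem:smallball}, the event
$\norm{g-\log q}_\infty\le\epsilon$, with $\epsilon=\sqrt\delta\,\Ln^C=o(1)$, has $\Pi$-probability
at least $\exp(-N\delta\Ln^C)$. On this event $|p_g/q-1|\le C\epsilon$. Hence
$\chi^2(f,p_g)\le C\int(f-q)^2/q+C\epsilon^2\le\delta\Ln^{C'}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Apply Lemma~\ref{lem:approx} with $h=\delta^{1/b}$. Convolution preserves the normalisation in
$y$, so $\int q\,dy=1+\delta$. Lemmas~\ref{lem:priormass} and~\ref{lem:contract} give both claims,
uniformly over $\F_\beta$. \qed

\paragraph{Analytic log-densities.}
If $\log f$ is analytic, it is within $1/N$ of a bounded trigonometric polynomial of degree
$C\Ln$. For $\tau=0$, take $A=1$ and length scales of order $1/\Ln$. Then (T1) and
Lemma~\ref{lem:smallball} give \eqref{eq:priormass} with $\eta=\Ln^C/N$, and
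Lemma~\ref{lem:contract} gives the rate quoted in Section~\ref{sec:lower}.

\section{PRIOR MASS NEAR A DENSITY WITH ZEROS}
\label{app:mass}

\paragraph{Setting.}
We prove Proposition~\ref{prop:mass}. Subtracting $\int g(x,y)\,dy$ from $g$ does not change
$p_g$ and preserves stationarity. We may therefore discard the modes with $k_d=0$. Let
$\mu_1\ge\mu_2\ge\cdots$ be the remaining $\lambda_k$; they are the eigenvalues of the covariance
operator on $L^2(\T^d)$. Put
\[
\epsilon=av^3\Ln^{-d-3},\qquad \bar v=v\Ln^{-2},\qquad s=\epsilon/\bar v,\qquad
K=\Bigl\lfloor\frac1{2\pi h}\Bigr\rfloor,\qquad M=\bigl\lfloor\tfrac12K^ds^{-\tau}\bigr\rfloor,
\]
and $\mathcal E=\{H^2(f,p_g)\le\epsilon\}$. Since $s\le av^2\le1$ and $h\le\Ln^{-2}$, we have
$M\ge ch^{-d}(av^2)^{-\tau}$. Also $\bar v/M\ge N^{-C}$. It suffices to show that
$\Pi_\lambda(\mathcal E)\le e^{-M}$. We separate two cases according to the size of
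$\sum_{i>M}\mu_i$.

\begin{lemma}\label{lem:many}
There is a constant $C_1$, depending only on $c_0$, such that
$\sum_{i>M}\mu_i\ge C_1\epsilon$ implies $\Pi_\lambda(\mathcal E)\le e^{-M}$.
\end{lemma}

\begin{proof}
Let $s_0=c_0/2$ and $n_1=\lceil1/s_0\rceil$, and let $e_d$ be the response direction. We first
choose increments
\[
X_j=g(\zeta_j+s_je_d)-g(\zeta_j),\qquad 0\le s_j\le s_0,\quad j=1,\dots,M,
\]
such that each has conditional variance at least $C_1\epsilon/n_1^2$ given its predecessors.

Conditioning on $j-1$ linear functionals subtracts an operator of rank at most $j-1$ from the
covariance. By Weyl's inequalities, the conditional covariance has trace at least
$\sum_{i\ge j}\mu_i\ge C_1\epsilon$. The field has mean zero in $y$, so the conditional variance
of $g(x,y)-g(x,y')$, averaged over $(x,y,y')$, is twice this trace. Hence one such increment has
conditional variance at least $C_1\epsilon$. Split it into $n_1$ increments over arcs of length at
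most $s_0$. By the triangle inequality one of them has the required variance. Gaussian
conditional variances are deterministic, so the points $\zeta_j$ and steps $s_j$ are too.

For $u\in\T^d$ let $X_j(u)$ be the increment with both endpoints translated by $u$. Let $t_j(u)$
be the corresponding increment of $\log f$, or zero if $f$ vanishes at an endpoint. By
stationarity, the law of $(X_j(u))_j$ does not depend on $u$.

Fix $g\in\mathcal E$ and let $u$ be uniform. Both endpoints of increment $j$ lie in
$\{f\ge c_0\}$ with probability at least $s_0$. The set on which
$(\sqrt f-\sqrt{p_g})^2>4\epsilon/s_0$ has measure at most $s_0/4$. So with probability at least
$s_0/2$, both endpoints lie in $\{f\ge c_0\}$ and avoid this set. The endpoints share the same
$x$, so the normaliser cancels and
\begin{equation}
|X_j(u)-t_j(u)|\le C_2\sqrt\epsilon,
\label{eq:hit}
\end{equation}
where $C_2$ depends only on $c_0$. Consequently, for a set of $u$ of measure at least $s_0/4$,
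\eqref{eq:hit} holds for at least $s_0M/4$ indices.

Now fix $u$ and let $g$ be random. Given the earlier increments, \eqref{eq:hit} has probability at
most $\pi_0=C_2n_1/\sqrt{C_1}$. Fubini's theorem and a union bound over sets of indices give, for
$\pi_0\le1$,
\[
\frac{s_0}4\,\Pi_\lambda(\mathcal E)\le2^M\pi_0^{\,s_0M/4}.
\]
A sufficiently large $C_1$ proves the claim.
\end{proof}

For the other case define
\[
G_i\psi(z)=\tfrac14\{2\psi(z)-\psi(z+he_i)-\psi(z-he_i)\},\qquad Q=(G_1\cdots G_d)^r .
\]
Here $r=\lceil C_3\Ln\rceil$, with $C_3$ so large that $16^{-r}N^{C_0}\le\bar v/M$. The filter $Q$
has Fourier multiplier $\prod_i\sin^{2r}(\pi hk_i)$. Its stencil has at most $(2r+1)^d$ points,
and the absolute values of its weights sum to one.

\begin{lemma}\label{lem:few}
If $\sum_{i>M}\mu_i<C_1\epsilon$, then
$\Pi_\lambda(\norm{Qg}_2^2\ge C\bar v)\le e^{-M}$.
\end{lemma}

\begin{proof}
Let $\Lambda=\lambda_{(K,\dots,K)}$. By \eqref{eq:index} and the choice of $M$,
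\[
s\Lambda\le\mu_{2M}\le M^{-1}\sum_{i>M}\mu_i\le C_1\epsilon/M,
\]
so $\Lambda\le C_1\bar v/M$. If some $|k_i|<K$, the multiplier of $Q$ is at most
$(\pi hK)^{2r}\le4^{-r}$. These modes contribute at most $\bar v/M$ to the trace of the covariance
of $Qg$. All other modes have $\lambda_k\le\Lambda$ by monotonicity, and their sum is at most
$M\Lambda+C_1\epsilon\le2C_1\bar v$.

With $C_4=2C_1+1$, the covariance eigenvalues $\tilde\mu_i$ of $Qg$ therefore satisfy
$\max_i\tilde\mu_i\le C_4\bar v/M$ and $\sum_i\tilde\mu_i\le C_4\bar v$. For
$t=M/(4C_4\bar v)$,
\[
\E\exp\bigl(t\norm{Qg}_2^2\bigr)=\prod_i(1-2t\tilde\mu_i)^{-1/2}
\le\exp\Bigl(2t\sum_i\tilde\mu_i\Bigr)\le e^{M/2}.
\]
Markov's inequality gives the claim with $C=6C_4$.
\end{proof}

\begin{lemma}\label{lem:signal}
Every $g\in\mathcal E$ satisfies $\norm{Qg}_2^2\ge c\,v\Ln^{-3/2}$.
\end{lemma}

\begin{proof}
Let $n=rd$ and $t=z_1+\dots+z_d$. Each $G_i$ acts in the same way on functions of $t$, so wherever
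the terms are finite,
\[
Q\log f(z)=\Psi(t):=\sum_{j=-n}^n(-1)^j\omega_j\log F(t+jh),\qquad
\omega_j=4^{-n}\binom{2n}{n+j}.
\]
Put $\gamma=\omega_0/24$, which is of order $\Ln^{-1/2}$. Take a zero $t_0$ from the definition of
type $(a,\rho)$, and $u\in[\gamma h,2\gamma h]$. Since $v\le\Ln^{-2}$, all the offsets $u+jh$ lie
in the range of \eqref{eq:type}. For $j\ne0$ we have $|u+jh|\ge h/2$, and hence
\[
\Psi'(t_0+u)\ge\frac{\omega_0}{u}-\frac6h\ge\frac6h .
\]
It follows that $|\Psi|<\gamma$ on at most a third of this interval of length $\gamma h$. There
are at least $c_0/\rho$ such intervals, they are disjoint, and $t$ is uniform when $z$ is. We
obtain a set $E\subset\T^d$ of measure at least $c_0\gamma v/2$ on which $|Q\log f|\ge\gamma$.
For $z\in E$, every point of the stencil at $z$ has $f\ge c_0a\gamma^2v^2$.

Call a point bad if $f\ge c_0a\gamma^2v^2$ and $|\log(p_g/f)|>\gamma/2$ there. At a bad point
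$(\sqrt f-\sqrt{p_g})^2\ge ca\gamma^4v^2$. For $g\in\mathcal E$, the set of $z$ whose stencil
contains a bad point therefore has measure at most
\[
(2r+1)^d\,\frac{C\epsilon}{a\gamma^4v^2}\le\frac{Cv}{\Ln}\le\frac{c_0\gamma v}4 .
\]
The operator $G_d$ annihilates functions of $x$, so $Qg=Q\log p_g$. At the remaining points of $E$
we thus have $|Qg|\ge\gamma/2$, and $\norm{Qg}_2^2\ge c_0\gamma^3v/16$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:mass}.}
If $\sum_{i>M}\mu_i\ge C_1\epsilon$, use Lemma~\ref{lem:many}. Otherwise use
Lemmas~\ref{lem:few} and~\ref{lem:signal}, noting that $cv\Ln^{-3/2}\ge C\bar v$ for large $N$.
In both cases $\Pi_\lambda(\mathcal E)\le e^{-M}$. \qed

\section{PROOFS OF THE LOWER BOUNDS}
\label{app:lower}

We use two consequences of Lemma~\ref{lem:contract}. The first is the prior-mass comparison of
\citet{bsw1999}.

\begin{lemma}\label{lem:transfer}
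Assume \eqref{eq:priormass} with $N\eta\ge\Ln$.
\begin{enumerate}
\setlength\itemsep{0pt}
\item[(a)] If $\Pi'\ge e^{-N\eta}\Pi$ and $\Pi'(\mathcal B)\le e^{-7N\eta}$, then
$\Pi'(\mathcal B\mid\data)\le e^{-2N\eta}$ with probability tending to one.
\item[(b)] Let $\bar\eta=\eta\Ln^C$ be the radius in Lemma~\ref{lem:contract}. If
$\Pi(H^2(f,p_g)\le\bar\eta)\le e^{-u}$ with $0\le u\le N\eta$, then $N\risk(f)\ge u/2-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the denominator of the posterior is at least $e^{-4N\eta}$ with probability tending to
one. By Markov's inequality, the numerator exceeds $e^{-6N\eta}$ with probability at most
$e^{-N\eta}$.

In (b), $Z(H^2\le\bar\eta)\le4e^{-u}$ with probability at least $3/4$. By
Lemma~\ref{lem:contract}, $Z\le5e^{-u}$ with probability at least $1/2$. Since
$\E_f(\log Z)_+\le\E_fZ\le1$, we get $-\E_f\log Z\ge(u-\log5)/2-1$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:matern}.}
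Write $\kappa=d/\beta+\tau$. Fix an integer $n_0\ge2\beta+1$, and let $w$ be the density on $\T$
proportional to $\max(\sin2\pi t,0)^{n_0}$. It vanishes on $[1/2,1]$. For small $\rho$ with
$1/\rho$ an integer, put
\[
F_\rho(t)=(1-\rho^\beta)w(t)+\rho^\beta\{1-\cos(2\pi t/\rho)\},\qquad
f_\rho(z)=F_\rho(z_1+\dots+z_d).
\]
The $C^\beta$ norms of these densities are bounded uniformly in $\rho$, so $f_\rho\in\F_\beta$.
Around each multiple $t_0$ of $\rho$ in $[5/8,7/8]$ we have
$F_\rho(t_0+u)=2\rho^\beta\sin^2(\pi u/\rho)$. Also $F_\rho\ge w/2$. Hence $F_\rho$ is of type
$(\rho^\beta,\rho)$, for a $c_0$ depending only on $\beta$. Proposition~\ref{prop:mass} with
$v=\Ln^{-2}$, averaged over $\vartheta$, gives
\begin{equation}
\Pi\bigl(H^2(f_\rho,p_g)\le\rho^\beta\Ln^{-d-9}\bigr)\le\exp(-c\rho^{-\beta\kappa}).
\label{eq:rhomass}
\end{equation}
Below, $\rho^\beta$ is within a power of $\Ln$ of $\delta$. The conditions $a\ge1/N$ and $h\ge1/N$
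then hold.

We next verify \eqref{eq:priormass} uniformly over $\rho^\beta\le\delta$. Let
$q=(1-\delta)w+\delta$. Then $|F_\rho-q|\le C\delta$ and $q\ge\delta$, so
$\int(F_\rho-q)^2/q\le C\delta$. For $1\le j\le n_0$ we have
$|q^{(j)}|\le Cq^{1-j/n_0}$ almost everywhere, and so $|q^{(j)}|/q\le C\delta^{-j/n_0}$. The chain
rule gives $\norm{\log q}_{C^{n_0}}\le C/\delta$. By (T4), $\log q$ is within $C\delta$ of a
trigonometric polynomial of degree at most $\delta^{-1/\beta}$. Compose both functions with
$z_1+\dots+z_d$ and apply Lemma~\ref{lem:priormass} with $b=\beta$. This gives
\eqref{eq:priormass} with $\eta=\delta\Ln^{C}$.

Now take $\rho^\beta$ of order $\delta\Ln^{-C'}$. Then $\rho^{-\beta\kappa}$ is of order
$N\delta\Ln^{\kappa C'}$, so the right side of \eqref{eq:rhomass} is at most $e^{-7N\eta}$ for
large $C'$. Lemma~\ref{lem:transfer}(a) gives the first claim.

If $\beta\le3$, the proof of Theorem~\ref{thm:upper} gives \eqref{eq:priormass} with one
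$\eta=\delta\Ln^C$ for all $f\in\F_\beta$. Choose the smallest $\rho$ with $1/\rho$ an integer and
$\rho^\beta\Ln^{-d-9}\ge\bar\eta$. Then \eqref{eq:rhomass} allows $u=N\delta\Ln^{-C'}$ in
Lemma~\ref{lem:transfer}(b), which gives the second claim. \qed

\paragraph{Proof of Theorem~\ref{thm:barrier}.}
The density $1-\cos2\pi t$ is of type $(1,1)$, and every admissible spectrum has index $0$.
Proposition~\ref{prop:mass}, averaged over the mixture, gives
\begin{equation}
\Pi'\bigl(H^2(f_*,p_g)\le h^3\Ln^{-d-3}\bigr)\le\exp(-ch^{-d}),\qquad 1/N\le h\le\Ln^{-2}.
\label{eq:starmass}
\end{equation}
The proof of Theorem~\ref{thm:upper}, with $\beta=3$, gives \eqref{eq:priormass} at $f_*$ with
$\eta=\delta\Ln^C$. Take $h^3=\delta\Ln^{-C'}$. Then $h^{-d}=N\delta\Ln^{dC'/3}$, and
Lemma~\ref{lem:transfer}(a) applies for large $C'$.

For a finite family of kernels, let $\Pi'$ be their uniform mixture, which satisfies
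$\Pi'\ge e^{-N\delta}\Pi$. The kernel of largest marginal likelihood has posterior weight at least
$e^{-N\delta}$. Its posterior therefore gives the ball probability at most
$e^{N\delta-2N\eta}\to0$, with probability tending to one.

Finally, take $\Pi'=\Pi$ and $h^3\Ln^{-d-3}=\bar\eta$ in \eqref{eq:starmass}, and apply
Lemma~\ref{lem:transfer}(b). \qed

\paragraph{Proof of Theorem~\ref{thm:deep}.}
Fix one warped model and one $x$. Let $F(y)=1-\cos2\pi y$ and $\psi=W_x^{-1}$. Hellinger distance
is invariant under a change of variable, so
\[
H^2\bigl(F,p(\cdot\mid x)\bigr)=H^2\bigl(F_x,p_g(\cdot\mid x)\bigr),\qquad
F_x=(F\circ\psi)\,\psi' .
\]
The function $\log\psi'$ is bounded and Lipschitz, with constants depending only on $B$. At
$t_0=W_x(0)$ we therefore have $F_x(t_0+u)\ge cu^2$ and $u\,(\log F_x)'(t_0+u)=2+O(|u|)$. Also
$F_x\ge c$ on $W_x([1/4,3/4])$. Hence $F_x$ is of type $(1,1)$, with $c_0$ depending only on $B$.

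Put $\epsilon=h^3\Ln^{-4}$, with $1/N\le h\le\Ln^{-2}$. By Proposition~\ref{prop:mass} in
dimension one, the squared distance at $x$ is at most $\epsilon$ with probability at most
$e^{-c/h}$. If $H^2(f_0,p)\le\epsilon/2$, this event occurs for a set of $x$ of measure at least
$1/2$. Fubini's theorem, followed by averaging over the mixture, gives
\[
\Pi'\bigl(H^2(f_0,p)\le\epsilon/2\bigr)\le2e^{-c/h}.
\]
Under $\Pi^{(0)}$ the likelihood ignores the covariates, so \eqref{eq:priormass} holds for that
prior with $\eta=N^{-3/4}\Ln^C$. Take $h=N^{-1/4}\Ln^{-C'}$ with $C'$ large, and apply
Lemma~\ref{lem:transfer}(a) with $\Pi^{(0)}$ in place of $\Pi$. The last assertion follows because
$\beta/(\beta+d)>3/4$ when $\beta>3d$. \qed

\paragraph{Proof of Proposition~\ref{prop:minimax}.}
Let $w$ be as above. Let $\psi\ge0$ be a non-zero smooth function with compact support in the open
unit cube. Choose at least $ch^{-d}$ disjoint cubes of side $h$, with corners $\zeta_j$, in
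$\T^D\times[1/2,1]$. For a binary vector $\sigma$ put
\[
r_\sigma(z)=h^\beta\sum_j\sigma_j\psi\{(z-\zeta_j)/h\},\qquad
f_\sigma(y\mid x)=r_\sigma(x,y)+\Bigl(1-\int r_\sigma(x,u)\,du\Bigr)w(y).
\]
For small $h$ these densities belong to $\F_\beta$. Changing $\sigma_j$ changes the density by at
most $Ch^{\beta+d}$ in total variation, and by $ch^{\beta+d}$ in squared Hellinger distance on
cube $j$. Take $h=c'N^{-1/(\beta+d)}$ with $c'$ so small that neighbouring laws of $\data$ are
within $1/2$ in total variation.

Any estimator defines a test of $\sigma_j$, by choosing the nearer of the two candidates on cube
$j$. Averaged over $\sigma$, this test errs with probability at least $1/4$, and an error costs at
least $ch^{\beta+d}/4$ on that cube. Summing over the cubes, as in Assouad's lemma, gives risk at
least $ch^\beta$. \qed

\section{PROOFS FOR THE RECTIFIED LINK}

\paragraph{Proof of Proposition~\ref{prop:concave}.}
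Fix $x$. The map $c\mapsto\int\varphi(g(x,y)-c)\,dy$ is convex and non-increasing. It tends to
infinity as $c\to-\infty$, and to a limit of at most $1/N<1$ as $c\to\infty$. It therefore takes
the value one exactly once.

The epigraph of $g\mapsto c_g(x)$ is $\{(g,c):\int\varphi(g(x,y)-c)\,dy\le1\}$, which is convex.
Hence $g(x,y)-c_g(x)$ is concave in $g$. Composing with the concave non-decreasing function
$\log\varphi$, which may take the value $-\infty$, preserves concavity. The negative log-posterior
of $\xi$ is thus $|\xi|^2/2$ plus a convex function. \qed

\medskip
The shift is monotone in $g$ and commutes with adding constants, so
$|c_g-c_{g'}|\le\norm{g-g'}_\infty$. A convex function within bounded distance of $\max(t,0)$ is
$1$-Lipschitz. Therefore
\begin{equation}
\norm{p_g-p_{g'}}_\infty\le2\norm{g-g'}_\infty .
\label{eq:lipschitz}
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:link}.}
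Let $q=(1-\delta)f+\delta$, a conditional density with $q\ge\delta\ge1/N$. Evaluating
$\int\varphi(q-c)\,dy$ at $c=\pm1/N$ shows that $|c_q|\le1/N$. Hence
$\norm{p_q-q}_\infty\le2/N$.

By (T4), some trigonometric polynomial $g_*$ of degree $K\le C\delta^{-1/\beta}$ satisfies
$\norm{g_*-q}_\infty\le\delta/10$. If $\norm{g-g_*}_\infty\le N^{-2}$, then \eqref{eq:lipschitz}
and $N\delta\to\infty$ give $\norm{p_g-q}_\infty\le\delta/2$. For such $g$ we have
$p_g\ge\delta/2$ and $|p_g-f|\le C\delta$, so $\chi^2(f,p_g)\le C\delta$.

Choose $A=1$ and both length scales within a factor two of $1/K$. Then
$\norm{g_*}_{\mathbb H}\le C$ and $m_\vartheta\le CK^d\le CN\delta$. By (T1) and
Lemma~\ref{lem:smallball}, \eqref{eq:priormass} holds with $\eta=\delta\Ln^C$.
Lemma~\ref{lem:contract} gives both claims.

For $f_*$, repeat the argument with $\delta=\Ln/N$, $g_*=q$ and $K=1$. \qed

\end{document}
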